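# ON THE DEPENDENCE OF OPTIMAL STOPPING POLICIES ON ONE UNKNOWN TRANSITION PARAMETER

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

Kobayashi, Fujikawa and Kurano [1] studied a decision maker who estimates the transition probabilities of a Markovian Decision Process (M.D.P.) and uses a policy that is optimal for the estimate. They proved that the loss tends to 0 with the error of the estimate, in the discounted case and in the finite, completely ergodic average case. For the size of this loss as a function of the error and of the sample size, see [2] and [3].

The example of [1] suggests a stronger conclusion. There the transition probabilities of an automobile replacement problem move along a one-parameter path, and the reported optimal policy changes only once. This leads the authors to conjecture that returns matter more than transition probabilities in determining the optimal policy. One might then hope that a rough estimate usually gives the true optimal policy itself.

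We examine this for the simplest replacement problem, in which a car is kept until it is sold once and for all. This is an optimal stopping problem. It has $N$ states and an arbitrary fixed discount factor, its returns depend only on the present state and action, and its data are affine in one unknown number $t\in[0,1]$. We prove the following.

1. If $t$ moves only the returns, at most $2N$ optimal policies occur (ties being resolved by selling), and this bound is attained. The same upper bound holds if $t$ moves only the transition matrix, in a direction of rank one.
2. In a direction of rank two, **half of all $2^N$ policies** can occur, each as the unique optimum, on an arbitrarily short segment.
3. Suppose that ages only increase and only two entries of the matrix move. The decision at one state can still reproduce any Boolean circuit applied to the leading binary digits of $t$, outside small neighborhoods of the points where these digits change.
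4. Let $t$ be uniformly distributed and observed through tosses of a coin of bias $t$. In case 1, $O(N^2)$ tosses identify the whole optimal policy with probability $2/3$. In an example of type 3, every method needs $\Omega(2^N)$ tosses, or observed transitions, to do so for a single decision.

These results carry over to a class of completely ergodic processes in the average case. They are worst-case results about finding the policy. Neighboring policies in our examples differ very little in value, as the loss bounds require.

The division of a parameter interval according to the optimal policy goes back at least to Smallwood [4]. Winkler, Junges, Pérez and Katoen [5, Lemmas 18 and 19] show that exponentially many policies may be needed when the number of transition parameters grows, and they treat a polynomial bound for a fixed number of parameters as a hypothesis. Exponentially long paths are classical in parametric linear programming [6]. Stopping problems, however, are linear complementarity problems with a K-matrix, a class in which pivoting paths have linear length [7]. The half of statement 1 that concerns returns is a standard convexity argument. The lower bounds for policy identification in [8] depend on the gaps between actions at a given model, and do not say for how large a set of parameters these gaps are small. We have not found the threshold between ranks one and two, or statements 2–4, in the literature.

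Our constructions use several known ideas: encoding the vertices of a cube on a parabola (compare [9]), iterating the tent map [10], the identity between the tent map and the square [11], and carrying each wire of a circuit together with its negation [12]. The difficulty here is that a stopping problem supplies only non-negative weights, and a maximum only against a constant.

## § 2. Stopping Processes.

Let $S=\{0,1,\dots,N-1\}$ and let $\partial$ be an additional absorbing state with no return. There are two actions at $s\in S$.

* To *sell* gives the return $g(s)$ and leads to $\partial$.
* To *keep* gives the return $c(s)$, and leads to $s'\in S$ with probability $X(s,s')$ and to $\partial$ with the remaining probability.

This is the model $q(s'/s,a)=X(a,s')$ of [1, § 5], with the actions at $s$ restricted to $a=s$ and $a=\partial$. By a policy we mean one of the $2^N$ non-randomized stationary policies. It is optimal if it is optimal from every initial state.

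Fix a discount factor $\alpha\in(0,1)$. We use the following standard facts [13]. The optimal return $V$ is the unique solution of

$$V=\max(g,\;c+\alpha XV), \tag{1}$$

it depends continuously on $(X,c,g)$, and a policy is optimal if and only if it attains the maximum in (1) at every state.

Write $x^+=\max(x,0)$ and define the *advantage of keeping* by

$$D=c+\alpha XV-g,\qquad\text{so that}\qquad V=g+D^+ .$$

By *the* optimal policy we mean the one that sells exactly where $D(s)\le 0$. If no component of $D$ is zero, no other policy is optimal.

## § 3. Lines of Estimated and True Processes.

We consider families of stopping processes indexed by $t\in[0,1]$, and write $V_t$, $D_t$, $f_t$ for the optimal return, the advantage and the optimal policy. There are two kinds of family.

(A) (Line of returns) $X$ is fixed, and $c_t$, $g_t$ are affine in $t$.

(B) (Line of transition probabilities) $c$, $g$ are fixed, and $X_t=(1-t)X_0+tX_1$.

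The *rank* of a line (B) is the rank of $X_1-X_0$. Its *diameter* is

$$\max_{s\in S}\sum_{s'\in S\cup\{\partial\}}|X_1(s,s')-X_0(s,s')| .$$

If $t$ is the true value and $t_n$ its estimate, the error $C_n$ of [1] is $|t_n-t|$ times the diameter.

The following lines (B) have rank two.

(C) (Ageing line) We have $g=0$ and $X_t(s,s')=0$ for $s'\le s$. The only entries of $X_t$ that depend on $t$ are

$$X_t(N-3,N-2)=1-t,\qquad X_t(N-2,N-1)=t .$$

To compare different lines we give the decision maker the same information on each.

(D) (Observations) The line is known, $t$ is uniformly distributed on $[0,1]$, and $n\ge1$ independent tosses of a coin with probability $t$ of heads are observed.

A *rule* is any function of the tosses, possibly randomized. The frequency of heads is denoted by $t_n$.

REMARK. On a line (B), a transition can be simulated from one toss by using $X_1$ after heads and $X_0$ after tails. A lower bound under (D) therefore applies to every method that observes $n$ transitions, even at adaptively chosen states. On an ageing line, conversely, a transition from age $N-2$ is a toss.

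## § 4. Dependence of the Optimal Policy on the Parameter.

### 4.1. Discounted Case.

Throughout this sub-section $\alpha\in(0,1)$ is arbitrary. We first count policies.

THEOREM 1. *On a line* (A), *or a line* (B) *of rank at most one, the set of $t$ for which $f_t$ sells at a given state is a closed interval, possibly empty, and $f_t$ takes at most $2N$ values.*

*For every $N$ there is a line* (A) *on which $2N$ different policies are the unique optimal policies on the $2N$ intervals $\left(\frac{j}{2N},\frac{j+1}{2N}\right)$.*

THEOREM 2. *For every $N\ge2$ and $\delta>0$ there is a line* (B) *of rank two and diameter at most $\delta$ with the following property. Each of the $2^{N-1}$ policies that keep at state $0$ is the unique optimal policy on an interval of positive length.*

Thus a sequence of estimates can approach the truth monotonically along a straight line, with $C_n\le\delta$ from the start, and pass through half of all policies.

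The proofs rest on three lemmas.

LEMMA 1. *Under* (A), *$D_t(s)$ is a continuous convex function of $t\in\mathbb R$.*

PROOF. The return of each policy is affine in $t$, so each component of $V_t$ is a maximum of finitely many affine functions. The entries of $X$ are non-negative, and $c_t-g_t$ is affine. ∎

LEMMA 2. *Under* (B), *suppose that $X_1-X_0=ab^{\mathsf T}$. Let $E_\xi$ be the advantage in the process $(X_0,\,c+\xi a,\,g)$. Then $D_t=E_{\xi(t)}$ for a continuous monotone function $\xi(t)$.*

PROOF. Put $\xi(t)=\alpha t\,b^{\mathsf T}V_t$. This function is continuous, and

$$c+\alpha X_tV_t=c+\xi(t)a+\alpha X_0V_t .$$

By uniqueness in (1), $V_t$ is the optimal return of $(X_0,\,c+\xi(t)a,\,g)$. Hence $D_t=E_{\xi(t)}$.

If $\xi$ is injective, it is monotone. Otherwise $\xi(t)=\xi(t')$ for some $t\ne t'$. Then $V_t=V_{t'}$, and the definition of $\xi$ gives $b^{\mathsf T}V_t=0$. Consequently $V_t$ solves (1) for every value of the parameter, and $\xi$ is identically zero. ∎

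For the next lemma let $m=N-1\ge1$, and for $1\le j,k\le m$ put

$$\varepsilon=\frac{\alpha}{4m},\qquad \theta_k=\frac{\varepsilon^{k-1}}2,\qquad 
w_{kj}=\begin{cases}2\varepsilon-2\varepsilon^{k-j}&(j<k),\\ 2\varepsilon&(j\ge k).\end{cases}$$

Then $w_{kj}\ge0$ and $\sum_jw_{kj}\le\alpha/2$. Define $T_t:\mathbb R^m\to\mathbb R^m$ by

$$(T_tz)_k=\theta_kt-\theta_k^2-\frac{\varepsilon t^2}{2}+\sum_{j=1}^m w_{kj}z_j^+ . \tag{2}$$

LEMMA 3. *For every $\sigma\in\{0,1\}^m$ there are $t\in[0,1]$ and $z=T_tz$ such that, for all $k$,*

$$\theta_m^2/2\le|z_k|\le1/4,\qquad z_k>0\iff\sigma_k=1 .$$

PROOF. Put $Y_{m+1}=0$, and for $k=m,\dots,1$ put

$$Y_k=\begin{cases}Y_{k+1}&(\sigma_k=0),\\ 2\theta_k-Y_{k+1}&(\sigma_k=1).\end{cases}$$

By downward induction, $0\le Y_k\le2\theta_k$ and $Y_{k+1}\le2\varepsilon\theta_k\le\theta_k/2$. Take

$$t=Y_1,\qquad z_k=\theta_k(Y_k-\theta_k).$$

Then $z_k=\pm\theta_k(\theta_k-Y_{k+1})$, with the plus sign exactly when $\sigma_k=1$. This gives the stated signs and bounds.

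For either value of $\sigma_k$ we have

$$Y_k-Y_{k+1}=2z_k^+/\theta_k,\qquad Y_k^2-Y_{k+1}^2=4z_k^+ .$$

Summing these relations gives

$$\theta_kY_k=\theta_kt-2\sum_{j<k}\varepsilon^{k-j}z_j^+,\qquad \sum_{j=1}^m z_j^+=\frac{t^2}4 .$$

Therefore

$$(T_tz)_k=\theta_kY_k-\theta_k^2+2\varepsilon\Big(\sum_j z_j^+-\frac{t^2}{4}\Big)=z_k .\qquad ∎$$

The first summed relation has negative weights, which transition probabilities cannot supply. Adding a multiple of the second makes all the weights non-negative. The price is the term in $t^2$, which a line of rank two can produce.

PROOF OF THEOREM 1. By Lemmas 1 and 2, each set $I_s=\{t\in[0,1]:D_t(s)\le0\}$ is a closed interval. As $t$ runs through $\mathbb R$, the set $\{s:t\in I_s\}$ changes at most $2N$ times, and it is empty at both ends. So it takes at most $2N$ values.

For the last assertion put $\tau=2t-1$, $g=0$ and $c_t(0)=\tau$. For $s\ge1$ put

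$$X(s,0)=1,\qquad c_t(s)=-\frac\alpha2\Big(\tau+\frac sN\Big),$$

and let the other entries of $X$ vanish. Then $D_t(0)=\tau$ and $D_t(s)=\frac\alpha2(|\tau|-s/N)$ for $s\ge1$. Their signs distinguish the $2N$ intervals. ∎

PROOF OF THEOREM 2. Choose

$$L\ge\max\{2/\theta_m,\;2/\alpha,\;2/(\alpha\delta)\}.$$

In particular $L\ge4$. Put $g(1)=L^2$ and $g(s)=0$ for $s\ne1$. For $1\le k\le m$ put

$$c(0)=L,\qquad c(k)=g(k)-w_{k1}L^2-\theta_k^2-\varepsilon/2,$$

$$\alpha X_t(0,1)=\frac tL,\qquad \alpha X_t(k,0)=\frac{\varepsilon(1-t)}{2L},\qquad \alpha X_t(k,1)=w_{k1}+\frac{\theta_kt}{L^2},$$

and $\alpha X_t(k,j)=w_{kj}$ for $j\ge2$. The other entries of row $0$ vanish.

All entries are non-negative, and each row sum of $\alpha X_t$ is at most $\alpha/2+1/L\le\alpha$. So this is a line (B), and its diameter is at most $2/(\alpha L)\le\delta$. The matrix $X_1-X_0$ vanishes outside columns $0$ and $1$, and its upper left $2\times2$ block is non-singular. The rank is therefore two.

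Substitute $V_t=g+D_t^+$ in the definition of the advantage. At state $0$ we obtain

$$D_t(0)=L(1+t)+\frac tL\,D_t(1)^+>0 .$$

Hence $V_t(0)=D_t(0)$. The vector $y=(D_t(1),\dots,D_t(m))$ then satisfies

$$y_k=(T_ty)_k+\eta_k\,y_1^+,\qquad \eta_k=\frac{\theta_kt+\varepsilon t(1-t)/2}{L^2}\in[0,L^{-2}] .$$

Given $\sigma$, take $t$ and $z$ from Lemma 3 and put $\Delta=\max_k|y_k-z_k|$. Since $\sum_jw_{kj}\le1/2$ and $|z_1|\le1/4$,

$$\Delta\le\frac\Delta2+\frac1{L^2}\Big(\Delta+\frac14\Big).$$

Thus $\Delta\le L^{-2}\le\theta_m^2/4$. It follows that $y_k$ is non-zero and has the sign of $z_k$. The unique optimal policy at $t$ keeps at $0$ and at exactly those $k$ for which $\sigma_k=1$. By continuity the same holds in a neighborhood of $t$ in $[0,1]$. ∎

REMARK. The restriction to one parameter in Theorem 1 is essential. If $t^2$ in (2) is replaced by an independent parameter, Lemma 3 gives a plane of returns on $m$ states on which all $2^m$ policies occur. The line of Theorem 2 imitates a parabola in this plane.

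The matrices of Theorem 2 have cycles, and the points supplied by Lemma 3 are very unevenly spaced. We now turn to ageing lines, on which the changes can be spread over the whole of $[0,1]$.

THEOREM 3. *Let $h:\{0,1\}^m\to\{0,1\}$ be computed by a circuit of $\ell$ gates, each a NOT or a two-input AND. Let $p\ge m+2$ be an integer. There is a line* (C) *with $N=O(\ell+p)$ states with the following property. If $t=0.x_1x_2\cdots$ in binary, and $t$ has distance at least $2^{-p}$ from every multiple of $2^{-m}$, then*

$$D_t(0)>0\ \text{ if }h(x_1,\dots,x_m)=1,\qquad D_t(0)<0\ \text{ if }h(x_1,\dots,x_m)=0 .$$

THEOREM 4. *Assume* (D).

(i) *On every line* (A), *and every line* (B) *of rank at most one,*

$$P(f_{t_n}\ne f_t)\le N\sqrt{2\pi/n}.$$

*On an arbitrary line* (B) *this probability is at most $N^22^N\sqrt{\pi/(2n)}$.*

(ii) *On the line in the last assertion of Theorem 1, every rule finds $f_t$ with probability at most $(1+\pi\sqrt n)/(2N)$.*

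(iii) *For every even $N\ge4$ there is a line* (C) *on which every rule finds the single decision $f_t(0)$ with probability at most*

$$\frac12+\pi\sqrt{\frac{n}{2^N}} .$$

So the number of tosses needed for success with probability $2/3$ is of order $N^2$ on the worst line of returns. On the worst line of transition probabilities it lies between constant multiples of $2^N$ and $N^44^N$. (For odd $N$, add an isolated state.)

Two more lemmas are needed. A *list* is a sequence of functions on $[0,1]$ of the form

$$F_1=1,\quad F_2=1+t,\quad F_3=1-t^2,\quad F_i=H_i^+\quad(4\le i\le N),$$

where

$$H_i=\beta_i+\sum_{j<i}\kappa_{ij}F_j,\qquad \beta_i\in\mathbb R,\quad\kappa_{ij}\ge0 .$$

A function is *available* from a list if it is a constant plus a non-negative combination of its members. The positive part of an available function may be appended to the list.

LEMMA 4. *For every list of length $N$ there are a line* (C) *and constants $\lambda_i>0$ such that $D_t(N-i)=\lambda_iH_i(t)$ for $4\le i\le N$.*

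PROOF. Put $c(N-1)=1$, $c(N-2)=\alpha$ and $c(N-3)=0$. Let the last three rows of $X_t$ contain only the two entries prescribed by (C). Then $V_t(N-i)=\lambda_iF_i$ for $i\le3$, with $\lambda_i=\alpha^{i-1}$.

For $i\ge4$ put successively

$$c(N-i)=\lambda_i\beta_i,\qquad X_t(N-i,N-j)=\frac{\lambda_i\kappa_{ij}}{\alpha\lambda_j}\quad(j<i),$$

where $\lambda_i>0$ is so small that the row sum is at most $1$. By induction, $D_t(N-i)=\lambda_iH_i$ and $V_t(N-i)=\lambda_iF_i$. ∎

Let $d_k(t)$ be the distance from $2^kt$ to the nearest even integer. Then

$$d_0=t,\qquad d_{k+1}=1-|2d_k-1| .$$

LEMMA 5. *For every $M\ge0$ there is a list of length $2M+3$ from which the following functions are available, for $0\le k\le M$:*

(i) $u_k=-d_k^2$ *and* $v_k=-(1-d_k)^2$;

(ii) $\pm d_k+2^{k-M}d_M(1-d_M)$, *with either sign.*

PROOF. We have $u_0=F_3-1$ and $v_0=F_3+2F_2-4$. Given $u_k$ and $v_k$, append $(u_k+\frac14)^+$ and $(v_k+\frac14)^+$. The first vanishes when $d_k\ge\frac12$, and the second when $d_k\le\frac12$. Hence

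$$u_{k+1}=4\big(u_k+\tfrac14\big)^++4\big(v_k+\tfrac14\big)^+-1 .$$

Also

$$v_{k+1}=-(2d_k-1)^2=2u_k+2v_k+1 .$$

This proves (i).

For (ii) put $e_k=d_k(1-d_k)$. Then

$$u_k=e_k-d_k,\qquad v_k+1=e_k+d_k . \tag{3}$$

Moreover $v_{k+1}+1=4e_k$. Adding the two equations (3) at the index $k+1$ therefore gives $u_{k+1}=2e_{k+1}-4e_k$. Consequently

$$2^{k-M}e_M-e_k=\sum_{j=k+1}^M2^{k-j-1}u_j$$

is available. Adding it to the two functions in (3) gives (ii). ∎

PROOF OF THEOREM 3. Consider only those $t$ described in the theorem. Put $\delta=2^{-p}$, $x_0=0$, and $y_k=d_k-\frac12$ for $0\le k<m$. The number $|y_k|$ is $2^k$ times the distance from $t$ to the odd multiples of $2^{-k-1}$, so $|y_k|\ge\delta$.

Let $\gamma_k$ be $1$ if $y_k>0$ and $0$ otherwise. Then $\gamma_k=1$ exactly when $x_k\ne x_{k+1}$. The digits can thus be recovered by successive additions modulo 2. So $h(x_1,\dots,x_m)$ is computed from $\gamma_0,\dots,\gamma_{m-1}$ by a circuit with NOT gates and $\ell'=O(\ell+m)$ AND gates.

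Since $|y_k|=(1-d_{k+1})/2$, we have

$$1+\frac1\delta\Big[(\mp y_k-\delta)^+\pm\frac{y_k}2+\frac{d_{k+1}-1}4\Big]
=1+\frac{(\mp y_k-\delta)^+-(\mp y_k)^+}{\delta}. \tag{4}$$

The right side equals $\gamma_k$ for the upper signs and $1-\gamma_k$ for the lower signs.

Take the list of Lemma 5 with $M=m+p+2\ell'+1$. For $k\le m$, both $d_k$ and $-d_k$ are within $\eta=2^{m-M-2}$ of available functions. Substitute these functions in the three terms in brackets on the left of (4). After appending $2m$ members, we have available approximations to all $\gamma_k$ and $1-\gamma_k$, with error at most $2\eta/\delta$.

Now go through the circuit, keeping available approximations to each wire $A$ and to $\bar A=1-A$. A NOT gate exchanges the two. For an AND gate use the identities, valid on $\{0,1\}$,

$$AB=(A+B-1)^+,\qquad 1-AB=\bar A+(A+\bar B-1)^+ .$$

This appends two members and at most triples the largest error. The output therefore has an available approximation $H$ with error at most $3^{\ell'}\cdot2\eta/\delta\le\frac14$.

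Append $(H-\frac12)^+$ and apply Lemma 4. The number of states is $2M+2m+2\ell'+4=O(\ell+p)$. ∎

PROOF OF THEOREM 4. (i) Suppose that $f_t$ is constant on each interval left after removing $K$ points from $[0,1]$. If $f_{t_n}\ne f_t$, then one of these points $x$ lies between $t$ and $t_n$, endpoints included. For given $t$ and $x$, this has probability at most $e^{-2n(t-x)^2}$ by Hoeffding's inequality. Integration over $t$ gives

$$P(f_{t_n}\ne f_t)\le K\sqrt{\pi/(2n)} .$$

On the lines of Theorem 1 we may take $K\le2N$.

On an arbitrary line (B), let $V_t^f$ be the return of the policy $f$, and put $D_t^f=c+\alpha X_tV_t^f-g$. By (1), $f=f_t$ if and only if $D_t^f$ is positive exactly at the states where $f$ keeps. By Cramer's rule, $D_t^f(s)$ is a polynomial of degree at most $N$ divided by a polynomial with no zero in $[0,1]$. Remove the zeros of those numerators that are not identically zero. On each remaining interval all the signs are constant, so we may take $K\le N^22^N$.

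(ii) Let $B_k(t)=\binom nk t^k(1-t)^{n-k}$. By the Cauchy–Schwarz inequality,

$$\sum_k\int_0^1|B_k'|\,dt=\int_0^1\frac{\sum_k|k-nt|B_k(t)}{t(1-t)}\,dt\le\int_0^1\sqrt{\frac n{t(1-t)}}\,dt=\pi\sqrt n . \tag{5}$$

Given the number $k$ of heads, the distribution of the answer of a rule does not depend on $t$. Each answer is correct on a set of $t$ of measure at most $1/(2N)$. The probability of success is therefore at most

$$\frac1{2N}\sum_k\max_tB_k(t)\le\frac1{2N}\sum_k\Big(B_k(0)+\int_0^1|B_k'|\,dt\Big)\le\frac{1+\pi\sqrt n}{2N}.$$

(iii) Write $N=2m+2$. Take the list of Lemma 5 with $M=m-1$, append $(u_{m-1}+\frac14)^+$, and apply Lemma 4. Then $f_t$ keeps at age $0$ exactly when $d_{m-1}(t)<\frac12$.

Code keeping by $+1$ and selling by $-1$, and let $\chi(t)$ be the code of $f_t(0)$. It changes sign at the odd multiples of $2^{-m}$. Hence $\Gamma(t)=\int_0^t\chi$ satisfies

$$\Gamma(0)=\Gamma(1)=0,\qquad|\Gamma|\le2^{-m}.$$

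Let $\rho_k\in[-1,1]$ be the mean answer of the rule given $k$ heads. By integration by parts and (5), the probability of success is

$$\frac12+\frac12\sum_k\rho_k\int_0^1\chi B_k\,dt
=\frac12-\frac12\sum_k\rho_k\int_0^1\Gamma B_k'\,dt
\le\frac12+2^{-m-1}\pi\sqrt n .$$

Since $m+1=N/2$, this is the stated bound. ∎

### 4.2. Average Case.

We use a standard relation between the two criteria (compare [14]). Let $Q$ be the law of motion of a stopping process on $S\cup\{\partial\}$, and let $\nu$ be the uniform distribution on this set. The *renewed process* has the same returns and the law of motion

$$\bar Q(\cdot/s,a)=\alpha Q(\cdot/s,a)+(1-\alpha)\nu .$$

Every transition probability is at least $(1-\alpha)/(N+1)$. So every policy is completely ergodic, as required in [1].

THEOREM 5. *A policy is optimal for the average return of the renewed process if and only if it is optimal for the stopping process with discount factor $\alpha$. Hence the conclusions of Theorems 1–4 about optimal policies hold in the average case for the corresponding renewed processes.*

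PROOF. Let $Q_f$ and $r_f$ be the transition matrix and return vector of $f$ in the stopping process. The stationary distribution $\mu$ of $f$ in the renewed process satisfies $\mu=\alpha\mu Q_f+(1-\alpha)\nu$. Its average return is therefore

$$\mu r_f=(1-\alpha)\,\nu(I-\alpha Q_f)^{-1}r_f=(1-\alpha)\,\nu V^f .$$

We have $V^f\le V$, with equality for some $f$, and $\nu$ gives positive mass to every state. So the average return is maximal exactly when $V^f=V$. In a finite model, non-stationary policies cannot improve on the best stationary one [13]. ∎

## § 5. Example (Selling an Automobile).

We write out the line of Theorem 4 (iii) for $N=12$. Together with $\partial$ it has thirteen states, as the example of [1] does. Take $\alpha=\frac12$ and $g=0$. The remaining data are in Table 1, where any probability not listed goes to $\partial$.

Table 1. (Return of keeping and transition probabilities).

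| age $s$ | $c(s)$ | next age: probability |
|---|---|---|
| 0 | $-3\cdot2^{-22}$ | 1, 2: $1/2$ each |
| 1 | $-155\cdot2^{-18}$ | 5, 6: $1/16$ each; 7, 8: $1/128$ each; 9: $1/512$; 10: $1/1024$ |
| 2 | $-3\cdot2^{-18}$ | 3, 4: $1/2$ each |
| 3 | $-75\cdot2^{-14}$ | 7, 8: $1/16$ each; 9: $1/64$; 10: $1/128$ |
| 4 | $-3\cdot2^{-14}$ | 5, 6: $1/2$ each |
| 5 | $-35\cdot2^{-10}$ | 9: $1/8$; 10: $1/16$ |
| 6 | $-3\cdot2^{-10}$ | 7, 8: $1/2$ each |
| 7 | $-15\cdot2^{-6}$ | 9, 10: $1/2$ each |
| 8 | $-3\cdot2^{-6}$ | 9: $1/2$ |
| 9 | $0$ | 10: $1-t$ |
| 10 | $1/2$ | 11: $t$ |
| 11 | $1$ | none |

Backward induction, with the recursions of Lemma 5, gives

$$D_t(8-2k)=16^{-k-1}\big(\tfrac14-d_k^2\big)\qquad(0\le k\le4),$$

$$D_t(7-2k)=16^{-k-1}\big(\tfrac14-(1-d_k)^2\big)\qquad(0\le k\le3).$$

For $t<1$ the car is kept at ages 9, 10 and 11. The other decisions are shown in Table 2.

Table 2. (Optimal policy for $j/32<t<(j+1)/32$; K = keep, S = sell).

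| $j\backslash s$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| 0 | K | S | K | S | K | S | K | S | K |
| 1 | S | S | K | S | K | S | K | S | K |
| 2 | S | K | S | S | K | S | K | S | K |
| 3 | K | K | S | S | K | S | K | S | K |
| 4 | K | K | S | K | S | S | K | S | K |
| ⋮ | ⋮ | ⋮ | ⋮ | ⋮ | ⋮ | ⋮ | ⋮ | ⋮ | ⋮ |
| 30 | S | S | K | S | K | S | K | K | S |
| 31 | K | S | K | S | K | S | K | K | S |

The decisions at ages 8, 6, 4, 2, 0 determine the first five binary digits of $t$, so all 32 policies are different. By Theorem 1, no line of returns on twelve ages has more than 24.

Two gaps remain. We do not know whether all $2^N$ policies can occur on one line for large $N$. We also do not know the exact exponential rate, between $2^N$ and $4^N$, of the sample size in Theorem 4.
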